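# Uniform Prototype Selection via a Random Walk: An Elementary Proof of the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform prototype selection asks for $k$ equally weighted source points that are close to a target distribution in optimal transport. Chanda et al. (2026) show that greedy maximization of a partial optimal transport objective solves the similarity version of this problem within a factor $1-1/e$. Their proof imports a submodularity theorem, which in turn rests on a reduction to weighted bipartite matching. We give a short proof that imports no such result. One explicit formula, whose coefficients are the stopping probabilities of a random walk, splits the difference of two transport plans into feasible moves, one for each missing prototype. The inequality that drives the greedy analysis follows at once, and submodularity is a special case of it. The proof needs no linear programming duality, integrality or flow decomposition, and it covers arbitrary target weights. We also shorten the analysis of the approximate greedy algorithm of Chanda et al. and improve its factor from $1-e^{-\alpha}$ to $\alpha$.

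## 1 Introduction

A set of prototypes summarizes a target dataset by a few points from a source dataset. Optimal transport (OT) measures the quality of such a summary by the cost of moving mass from the prototypes to the target. Chanda et al. (2026) require all prototypes to carry the same mass. The resulting objective is super-additive, so they run the greedy algorithm on a partial optimal transport (POT) surrogate. Their main theorem (their Lemmas 2–4) says that the surrogate is monotone and submodular, that it has the same optimal sets of size $k$, and that greedy selection therefore gives a $(1-1/e)$ approximation for the original problem.

The difficulty lies in submodularity, which they take from Kawano et al. (2022). That proof uses rationality of extreme points and replicates vertices to obtain a matching problem. It then invokes a theorem of Bar-Noy and Rabanca (2016). Submodularity of assignment and transportation values is in fact classical (Shapley, 1962; Nemhauser et al., 1978; Gale and Politof, 1981). The standard proofs go through alternating paths, flow decomposition or linear programming duality. A further argument then converts submodularity into the inequality that the greedy algorithm needs.

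In this work, we prove that inequality directly, by writing down plans that witness it. Our contributions are the following.

- We give an explicit splitting of the difference of two transport plans. It is verified by computing one row sum and one column sum.
- We deduce the full theorem of Chanda et al., for every non-negative similarity matrix and every target distribution.
- We prove a factor $\alpha$ for their approximate greedy algorithm, in place of $1-e^{-\alpha}$, without using submodularity.

## 2 Preliminaries

We index source points by *rows* $i\in[m]$ and target points by *columns* $j\in[n]$. The data are a similarity matrix $S\in\mathbb R_+^{m\times n}$, a probability vector $\nu\in\mathbb R_+^n$ and an integer budget $1\le k\le m$. We write $\mathbf 1_P$ for the indicator vector of $P\subseteq[m]$, and $P+q$ for $P\cup\{q\}$. Inequalities between vectors or matrices are entrywise.

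**Optimal Transport.** For non-negative vectors $a,b$ of equal total mass,
$$
\mathrm{OT}(a,b)=\max\{\langle S,\gamma\rangle:\ \gamma\ge0,\ \gamma\mathbf 1=a,\ \gamma^\top\mathbf 1=b\}.
$$

**Partial Optimal Transport.** When $b$ has at least as much mass as $a$, the value $\mathrm{POT}(a,b)$ is the same maximum with the last constraint relaxed to $\gamma^\top\mathbf 1\le b$.

**Submodularity.** For a set function $F$, write $F(q\mid P)=F(P+q)-F(P)$. We call $F$ *monotone* if these gains are non-negative. We call it *submodular* if $F(q\mid A)\ge F(q\mid B)$ whenever $A\subseteq B$ and $q\notin B$. The *greedy algorithm* starts from $P_0=\emptyset$ and forms $P_{t+1}$ by adding an element $q\notin P_t$ of largest gain, with ties broken arbitrarily. It returns $P_k$.

## 3 Proposed Approach

**Problem setup.** The uniform prototype selection problem of Chanda et al. is
$$
\mathrm{OPT}=\max_{|P|\le k}h(P),\qquad h(P)=\mathrm{OT}(\mathbf 1_P,\,|P|\nu), \tag{1}
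$$
and their surrogate problem is
$$
\max_{|P|\le k}f(P),\qquad f(P)=\mathrm{POT}(\mathbf 1_P,\,k\nu). \tag{2}
$$
They state their results for $\nu=\mathbf 1/n$.

### 3.1 Transport Plans for a Prototype Set

By a *plan for $P$* we mean a matrix $\gamma\in\mathbb R_+^{m\times n}$ with
$$
\gamma\mathbf 1\le\mathbf 1_P,\qquad \gamma^\top\mathbf 1\le k\nu .
$$
The plan is *full* if $\gamma\mathbf 1=\mathbf 1_P$. Thus $f(P)$ is a maximum over full plans. As in Kawano et al. (2022, Lemma 3), fullness can be dropped.

**Lemma 1.** *If $|P|\le k$, then*
$$
f(P)=\max\{\langle S,\gamma\rangle:\ \gamma\text{ is a plan for }P\}. \tag{3}
$$

The proof is in Appendix B.

**Remark 1.** There is no full plan when $|P|>k$, so (2) does not define $f$ on such sets. We define it there by (3).

### 3.2 Submodularity and the Greedy Guarantee for (1)

The next lemma is the core of the proof. It does not involve $S$.

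**Lemma 2.** *Let $\gamma$ be a plan for $P$, let $\pi$ be a plan for $Q$, and suppose that $R=Q\setminus P$ is non-empty. Then there are plans $\gamma^q$ for $P+q$, one for each $q\in R$, such that*
$$
\sum_{q\in R}(\gamma^q-\gamma)=\pi-\gamma. \tag{4}
$$

The idea is as follows. A new prototype $q$ takes its row of $\pi$ and displaces the current occupants of those columns proportionally. A displaced prototype that also belongs to $Q$ moves its displaced mass to its own row of $\pi$, where it displaces others in turn. A random walk that alternates between $\gamma$ and $\pi$ accounts for all these displacements at once.

Take $\gamma$ and $\pi$ optimal in (3), and take the inner product of (4) with $S$. Since $\langle S,\gamma^q\rangle\le f(P+q)$, we obtain
$$
\sum_{q\in Q\setminus P}f(q\mid P)\ \ge\ f(Q)-f(P)\qquad\text{whenever }Q\not\subseteq P. \tag{5}
$$
When $Q$ consists of $P$ and two more elements, (5) is submodularity. When $Q$ is an optimal set, it says that a greedy step closes at least a $1/k$ fraction of the remaining gap. This gives the main theorem.

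**Theorem 3** (Chanda et al., 2026, Lemmas 2–4).

1. *The function $f$ is non-negative, monotone and submodular.*
2. *Problems (1) and (2) have the same optimal value, attained by a set of size $k$. A set of size $k$ is optimal for one of them if and only if it is optimal for the other.*
3. *The greedy solution $P_k$ of (2) satisfies*
$$
h(P_k)\ \ge\ \bigl(1-(1-1/k)^k\bigr)\,\mathrm{OPT}\ \ge\ (1-1/e)\,\mathrm{OPT}.
$$

Lemma 2 and Theorem 3 are proved in Appendix B.

### 3.3 The Approximate Greedy Algorithm for (2)

Chanda et al. also analyze a cheaper selection rule. Let $\nu=\mathbf 1/n$ and $k\le n$. For $|P|<k$, choose an optimal full plan $\gamma_P$ for $P$, and score each $i\notin P$ by
$$
\hat f(i\mid P)=\max\Bigl\{\sum_jS_{ij}w_j:\ \ \sum_jw_j=1,\ \ 0\le w\le \tfrac kn\mathbf 1-\gamma_P^\top\mathbf 1\Bigr\}. \tag{6}
$$
This problem is feasible because the unused capacity totals $k-|P|\ge1$. The *approximate greedy algorithm* uses these scores in place of the true gains.

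Put $r=\lfloor n/k\rfloor$. Let $\alpha_{i,\min}$ and $\alpha_{i,\max}$ be the means of the $r$ smallest and the $r$ largest entries in row $i$ of $S$. Set $\alpha=\min_i\alpha_{i,\min}/\alpha_{i,\max}$, reading $0/0$ as $1$.

**Lemma 4.** *The approximate greedy solution $\hat P$ satisfies $h(\hat P)=f(\hat P)\ge\alpha\,\mathrm{OPT}$.*

Since $\alpha\ge1-e^{-\alpha}$, this implies Lemma 5 of Chanda et al. The proof, in Appendix B, compares each selected prototype with one optimal prototype that was still available at that step.

## 4 Conclusion

We derived the $(1-1/e)$ guarantee for uniform prototype selection from a single identity between transport plans. The same identity proves submodularity of the POT objective. Its only tool is conditioning on the first step of a random walk. The guarantee for the approximate greedy algorithm does not need this identity, and it holds with a better constant than was previously stated.

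---

# Supplementary Material

## A Organization of Appendix

Appendix B contains all proofs, none of which relies on a cited result. Appendix C compares the argument with earlier ones and credits the ideas it borrows.

## B Theoretical Results

### Proof of Lemma 1

The plans for $P$ form a non-empty compact set. Among those that maximize $\langle S,\gamma\rangle$, choose one of largest total mass. Suppose some row $i\in P$ has sum less than $1$. Then the total mass is less than $k$, so some column $j$ has sum less than $k\nu_j$. Increasing $\gamma_{ij}$ slightly gives a plan of larger mass and no smaller value, a contradiction. Hence the chosen plan is full. ∎

### Proof of Lemma 2

Run the following random walk on the rows and columns.

- From row $i$, move to column $j$ with probability proportional to $\gamma_{ij}$.
- From column $j$, move to row $i$ with probability proportional to $\pi_{ij}$.

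The walk stops where all outgoing weights are zero. In particular, it stops at every row outside $P$. Fix $q_0\in R$. If the walk stops at a row of $R$, call that row its *outcome*. In every other case, including that of an infinite walk, the outcome is $q_0$.

For $q\in R$, let $u_i^q$ and $v_j^q$ be the probabilities of outcome $q$ when the walk starts at row $i$ and at column $j$, respectively. Define
$$
\boxed{\ \gamma^q_{ij}=u_i^q\,\pi_{ij}+(1-v_j^q)\,\gamma_{ij}\ } \tag{7}
$$
These entries are non-negative, and (4) holds because $\sum_qu_i^q=\sum_qv_j^q=1$.

It remains to check that $\gamma^q$ is a plan for $P+q$. Conditioning on the first step gives
$$
\sum_j\gamma_{ij}v_j^q=u_i^q\sum_j\gamma_{ij},\qquad\qquad \sum_i\pi_{ij}u_i^q=v_j^q\sum_i\pi_{ij}.
$$
At a row or column where the walk stops, the corresponding equation reads $0=0$. Summing (7) along a row and along a column therefore gives
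$$
\sum_j\gamma^q_{ij}=u_i^q\sum_j\pi_{ij}+(1-u_i^q)\sum_j\gamma_{ij}\ \le\ 1,
$$
$$
\sum_i\gamma^q_{ij}=v_j^q\sum_i\pi_{ij}+(1-v_j^q)\sum_i\gamma_{ij}\ \le\ k\nu_j .
$$
Finally, let $i\notin P+q$, so that row $i$ of $\gamma$ is zero. If $i\notin Q$, row $i$ of $\pi$ is also zero. If $i\in Q$, the walk from $i$ stops at once with outcome $i\ne q$, so $u_i^q=0$. In both cases row $i$ of $\gamma^q$ is zero. ∎

### Proof of Theorem 3

*1. Properties of $f$.* The zero matrix is always a plan, and a plan for $P$ is a plan for every superset of $P$. By (3), $f$ is non-negative and monotone. For distinct $a,c\notin P$, inequality (5) with $Q=P+a+c$ rearranges to
$$
f(a\mid P)\ge f(a\mid P+c).
$$
Given $A\subseteq B$ and $a\notin B$, add the elements of $B\setminus A$ one at a time to get $f(a\mid A)\ge f(a\mid B)$.

*2. Equivalence.* If $|P|\le k$, then $|P|\nu\le k\nu$, so $h(P)\le f(P)$. If $|P|=k$, a full plan has mass $k$ and fills every column, so $h(P)=f(P)$. By monotonicity, (2) has an optimal set $P^*$ of size $k$. Hence
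$$
\mathrm{OPT}\le f(P^*)=h(P^*)\le\mathrm{OPT}.
$$
The optimal values thus agree. Since $f=h$ on sets of size $k$, so do the optimal sets of that size.

*3. Greedy guarantee.* Let $t<k$. The set $P^*\setminus P_t$ has between $1$ and $k$ elements. Each has gain at most $f(P_{t+1})-f(P_t)$, which is non-negative. So (5) gives
$$
\mathrm{OPT}-f(P_t)\le k\bigl(f(P_{t+1})-f(P_t)\bigr),
$$
or equivalently
$$
\mathrm{OPT}-f(P_{t+1})\le(1-1/k)\bigl(\mathrm{OPT}-f(P_t)\bigr).
$$
Since $f(P_0)=0$ and $f(P_k)=h(P_k)$, iterating yields
$$
\mathrm{OPT}-h(P_k)\le(1-1/k)^k\,\mathrm{OPT}\le \mathrm{OPT}/e. \qquad ∎
$$

### Proof of Lemma 4

Every probability vector $w$ with entries at most $k/n\le1/r$ satisfies
$$
\alpha_{i,\min}\le\sum_jS_{ij}w_j\le\alpha_{i,\max}. \tag{8}
$$
Indeed, if $\tau$ is the $r$-th largest entry of row $i$, then
$$
\sum_j(S_{ij}-\tau)w_j\le\frac1r\sum_j(S_{ij}-\tau)_+=\alpha_{i,\max}-\tau .
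$$
The same computation with $-S$ gives the lower bound.

Let $p_1,\dots,p_k$ be the selected points in order, and put $\hat P_t=\{p_1,\dots,p_t\}$. Let $P^*$ be an optimal set of size $k$, with an optimal full plan $\pi$. List $P^*$ as $q_1,\dots,q_k$ so that $q_t=p_t$ whenever $p_t\in P^*$. Then $q_t\notin\hat P_{t-1}$, and
$$
f(p_t\mid\hat P_{t-1})\ \ge\ \hat f(p_t\mid\hat P_{t-1})\ \ge\ \hat f(q_t\mid\hat P_{t-1})\ \ge\ \alpha_{q_t,\min}\ \ge\ \alpha\sum_jS_{q_tj}\,\pi_{q_tj}.
$$
The first inequality holds because a vector feasible in (6), inserted as row $p_t$ of $\gamma_{\hat P_{t-1}}$, gives a plan for $\hat P_t$. The second is the selection rule. The third is the lower bound in (8). The fourth uses the definition of $\alpha$ and the upper bound in (8), applied to row $q_t$ of $\pi$.

Summing over $t$ gives $f(\hat P)\ge\alpha\langle S,\pi\rangle=\alpha\,\mathrm{OPT}$. Also $h(\hat P)=f(\hat P)$, since $|\hat P|=k$. ∎

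## C Additional Related Works

**Proofs through matchings and flows.** The closest earlier idea is the exchange argument for assignments and network flows (see Shapley, 1962; Gale and Politof, 1981). One decomposes the difference of two solutions into paths and cycles, groups the pieces by their endpoints, and checks that each group is a feasible move. For fractional plans, this requires either the flow decomposition theorem or a reduction to integral matchings, as in Kawano et al. (2022). Guo et al. (2026) recently gave a flow-based proof for a related regularized transport objective.

**Proofs through duality.** The shortest alternative we know starts from strong linear programming duality, which turns (3) into
$$
f(P)=\min_{y\ge0}\Bigl\{k\langle\nu,y\rangle+\sum_{i\in P}\max_j\,(S_{ij}-y_j)_+\Bigr\}.
$$
Given minimizers for $A$ and $B$, one tests their entrywise maximum on $A\cup B$ and their entrywise minimum on $A\cap B$, in the manner of Topkis (1978). This proves submodularity. Inequality (5) then follows by telescoping from $P$ to $P\cup Q$ and applying monotonicity. That proof is brief once the duality theorem is granted. Ours dispenses with that theorem and reaches (5) without the intermediate steps.

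**Our approach.** The walk in Lemma 2 is a randomized form of an alternating path. Following a flow at random is a folklore device, and the first-step equations are the standard harmonic property of absorption probabilities (Doyle and Snell, 1984). The part we have not seen elsewhere is formula (7). It makes every row sum and column sum of the new plan a convex combination of the corresponding sums of the two old plans. Feasibility is then immediate, and no path has to be extracted or examined.

The remaining steps are standard. Lemma 1 follows Kawano et al. (2022), and part 2 of Theorem 3 follows Chanda et al. (2026). Inequality (5) as a form of submodularity, and the recursion in part 3, are due to Nemhauser et al. (1978). The ordering of $P^*$ in Lemma 4 is a familiar device in greedy analyses, used for example by Conforti and Cornuéjols (1984).
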